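\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\G{\mathcal{G}_\epsilon}
\def\C{C_{\pi_*}}
\def\PSDP{PSDP$_\infty$}
\def\Vote{\mathrm{Vote}}
\def\Comp{\mathrm{Compress}}
\def\Charge{\mathrm{Charge}}

\title{Approximate Policy Iteration with Polylogarithmic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many policies an approximate Policy Iteration scheme must store in
a discounted Markov Decision Process with $A$ actions and horizon
$H=\frac1{1-\gamma}$, when its greedy step has error $\epsilon$. In the
comparison of \citet{Scherrer14}, guarantees in terms of the best
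concentrability constant $\C$ alone need a memory of order at least
$H\log\frac1\epsilon$, and a smaller memory brings back constants that involve
all policies. For a fixed number of actions, we remove this trade-off up to
logarithmic factors.
1) A scheme based on votes returns a stationary policy with loss
$O((\C+A^2H^2)\epsilon)$. It calls the greedy operator $\tilde O(A^2H)$ times
and stores $O(A^2\log^2\frac{AH}{\epsilon})$ policies.
2) It can be run from rollouts, at a cost that does not depend on the number of
states and is quasi-polynomial for fixed $A$. The cost is polynomial if we allow
a memory $\tilde O(A^2(AH)^{1/D})$, for any fixed $D$.
3) With exact policy evaluation, a memory $\tilde O(A)$ suffices. A lower bound
shows that, for small $\epsilon$, the least memory compatible with a loss nearly
linear in $\epsilon$ and a number of calls polylogarithmic in $\frac1\epsilon$
is $\tilde\Theta(\min(A,H))$.
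\end{abstract}

\section{Introduction}

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a Markov Decision Process (MDP) with
a measurable state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions,
transition kernels $(P_a)_{a\in\mathcal A}$, a reward
$r:\mathcal S\to[-R_{\max},R_{\max}]$ and a discount factor $\gamma\in(0,1)$.
We write $H=\frac1{1-\gamma}$ and $V=HR_{\max}$. Policies are stationary and
possibly stochastic unless we say otherwise, and sums of policies are taken
state by state. A policy $\pi$ has a kernel $P_\pi$, a Bellman operator
$T_\pi v=r+\gamma P_\pi v$, a value $v_\pi=T_\pi v_\pi$, and an occupancy
measure $d_{\pi,\nu}=(1-\gamma)\nu(I-\gamma P_\pi)^{-1}$ from any distribution
$\nu$. For a function $v$, let
\[
Q_v(s,a)=r(s)+\gamma P_av(s),\qquad Tv(s)=\max_aQ_v(s,a),\qquad
g_v(s,a)=Tv(s)-Q_v(s,a).
\]
We call $g_v(s,a)$ the \emph{gap} of action $a$. It lies in $[0,2V]$ when
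$\|v\|_\infty\le V$. We fix an optimal policy $\pi_*$, with value $v_*$.

As in \citet{Scherrer14}, approximation enters through an operator $\G$. Given a
distribution $\rho$ and a function $v$ with $\|v\|_\infty\le V$, it returns a
deterministic policy $h=\G(\rho,v)$, about which we only know that
\begin{equation}\label{greedy}
\rho(Tv-T_hv)=\E_{s\sim\rho}[g_v(s,h(s))]\le\epsilon .
\end{equation}
The standard example is a cost-sensitive classifier trained on rollouts
\citep{LP03,LGM10}. We assume that $\epsilon\in(0,V]$ is known, we write
$\Lambda=\log\frac{2AHV}{\epsilon}$, and $\tilde O,\tilde\Theta$ hide powers of
$\Lambda$. The answers of $\G$ are called \emph{base policies}. The
\emph{memory} of a scheme is the largest number of base policies that it holds
at one time. A scheme is given a distribution $\nu$, and its output $\pi$ is
judged by the \emph{loss} $\mu(v_*-v_\pi)$ for a distribution $\mu$ that it need
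not know. We denote by $\C$ the least constant such that
$d_{\pi_*,\mu}\le\C\,\nu$. This is the best constant in the hierarchy of
\citet{Scherrer14}, and it is the only one that we use.

Our aim is to determine how much memory a guarantee in terms of $\C$ requires.
Section~\ref{algos} describes the schemes. Section~\ref{analysis} gives their
guarantees and a lower bound, and Section~\ref{discussion} discusses the
assumptions and what remains open. The proofs are in the appendices.

\section{Algorithms}\label{algos}

\paragraph{Earlier schemes}
Approximate Policy Iteration (API) \citep{BT96} keeps one policy, but its bounds
require $\nu$ to cover the states reached by all sequences of policies.
Conservative Policy Iteration (CPI) \citep{KL02} and \PSDP, the infinite-horizon
form of the algorithm of \citet{BKNS03}, only need $\C<\infty$, but they keep
every policy that they compute. NSPI($m$) \citep{SL12} keeps $m$ policies. In
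its analysis by \citet{Scherrer14}, the constants that involve all policies are
multiplied by $\gamma^m$, which helps only when $m$ is of order $H$ or more.

Among later works, \citet{SKM25} improve the rate of CPI from $1/\sqrt k$ to
$1/k$ after $k$ iterations, with a memory that is still $k$. They also give
methods with constant memory. These use other optimization steps, over a convex
policy class, and their bounds are not linear in the error. The linear rates of
\citet{AYR23} for policy mirror descent use a concentrability condition on the
iterates. \citet{BHS22} boost weak learners into a policy made of polynomially
many base policies. \citet{DSDA25} bound the number of $Q$-functions that mirror
descent has to store, for errors in max-norm, where coverage plays no role.

CPI, \PSDP{} and NSPI($m$) choose the base policy to follow without looking at
the state. We shall let this choice depend on which base policies agree.

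\begin{definition}\label{def:voting}
A \emph{voting policy} on base policies $h_1,\dots,h_M$ plays $h_{I_t}(s_t)$ at
time $t$. The index $I_t$ depends only on $t$, on a private random seed, and on
which of the equalities $h_i(s_{t'})=h_j(s_{t'})$, $t'\le t$, hold.
\end{definition}

All the voting policies that we build are stationary. Running them takes neither
a simulator nor a value function.

\paragraph{Rollouts}
During training, we use a simulator that can be restarted from a visited state.
Our main scheme has two integer parameters, $1\le m\le\lceil H\rceil$ and
$n\ge1$. Let
\[
\lambda=32A\epsilon,\qquad \xi=\frac{\epsilon}{16AV}.
\]
To \emph{estimate} a value or a $Q$-value of a policy at a state, we average
$\lceil2(V/\epsilon)^2\log(2(A+m)/\xi)\rceil$ fresh rollouts of
$\lceil H\log(V/\epsilon)\rceil$ transitions. The truncation bias is at most
$\epsilon$. By Hoeffding's inequality, any $A+m$ estimates are simultaneously
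within $2\epsilon$ of the truth with probability at least $1-\xi$. When $v$ is
the value of a policy, we set
$\hat g_v(s,a)=\max_b\hat Q_v(s,b)-\hat Q_v(s,a)$. For every $s$,
\begin{equation}\label{estimate}
\Pr\Big[\max_a|\hat g_v(s,a)-g_v(s,a)|\le\lambda/4\Big]\ge1-\xi .
\end{equation}
A procedure that chooses its action from fresh estimates at the current state is
an ordinary stochastic policy. Voting policies have \emph{depth} $0$, and a
policy that uses rollouts of policies of depth at most $k$ has depth at most
$k+1$. Mixing policies does not increase the depth.

\paragraph{Vote}
The first ingredient is boosting by reweighting \citep{FS97}, applied to the
event that a gap is large. For a parameter $\delta\in(0,1)$ fixed below, let
$\ell=\lceil2\log_2\frac2\delta\rceil$ and $N=2A\ell$. The procedure
$\Vote(\rho,v)$ computes, for $j=1,\dots,N$,
\[
h_j\leftarrow\G(\rho_j,v),\qquad \rho_j(ds)\propto W_{j-1}(s)\rho(ds),\qquad
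W_j(s)=\E\big[2^{\min(F_j(s),\ell)}\big].
\]
Here $F_j(s)$ counts the indices $i\le j$ that are \emph{flagged} at $s$,
meaning that $\hat g_v(s,h_i(s))>3\lambda/4$, with independent estimates for
each $i$. The procedure returns the plurality vote of $h_1,\dots,h_N$, ties
going to the earliest voter. To sample from $\rho_j$, draw $s\sim\rho$ and
$F_{j-1}(s)$, and accept $s$ with probability $2^{\min(F_{j-1}(s),\ell)-\ell}$.

\paragraph{Compress}
Giving a large weight to a new policy usually moves the process to states where
that policy was not trained. This is why CPI takes small steps. We avoid the
problem by moving first and learning afterwards. We first play uniformly over
\emph{all} the nearly greedy actions, which costs little in every state, and we
train the new policy on the resulting occupancy measure. Whichever nearly greedy
action it picks already has probability about $1/A$ or more. It can therefore
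receive the weight $1/A$ with almost no change to the policy being run. We then
treat the remaining weight in the same way. This weight shrinks geometrically,
and a last direct step is safe once it is below $\frac1{2AH}$. The gradual
replacement of a training-time policy by learned ones comes from SEARN
\citep{DLM09} and SMILe \citep{RB10}, whose guarantees need steps that are small
in terms of the horizon.

The procedure $\Comp_n(c,\beta,p)$ takes a weight $\beta\in(0,1]$, a policy $p$,
and a non-negative combination $c$ of policies with total weight $1-\beta$. It
returns a voting policy that can replace $p$ in $c+\beta p$. We write
$\mathcal U_\Sigma$ for the uniform law on a set of actions $\Sigma$.

If $\beta\le\frac1{2AH}$, it returns $\Vote(\rho,v_{c+\beta p})$, where
\begin{equation}\label{base}
\rho=(1-\bar\gamma)\nu(I-\bar\gamma P_{\bar\pi})^{-1},\qquad
\bar\pi=\frac{c+A\beta\,\mathcal U_{\mathcal A}}{1+(A-1)\beta},\qquad
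\bar\gamma=\gamma(1+(A-1)\beta)\le1-\frac1{2H}.
\end{equation}
Otherwise it sets $\alpha=\frac{\beta}{n+A-1}$ and $y_0=p$, and does the
following for $i=1,\dots,n$.
\begin{enumerate}
\item Let $b=c+\alpha\sum_{j<i}h_j+(n-i)\alpha p$. Let $v$ be the value of the
current policy $b+\alpha p+(A-1)\alpha y_{i-1}$.
\item Let $u$ be the policy that, in state $s$, draws the non-empty set
$\Sigma=\{a:\hat g_v(s,a)\le5\lambda/4\}$ and plays from $\mathcal U_\Sigma$.
Let $\tilde\pi=b+A\alpha u$.
\item Compute $h_i\leftarrow\Vote(d_{\tilde\pi,\nu},v)$.
\item Let $z$ be the policy that draws $\Sigma$ in the same way. It plays from
$(A\,\mathcal U_\Sigma-\mathcal U_{\{h_i(s)\}})/(A-1)$ if $h_i(s)\in\Sigma$, and
from $\mathcal U_\Sigma$ otherwise. The first law is non-negative because
$|\Sigma|\le A$.
\item Compute $y_i\leftarrow\Comp_n(b+\alpha h_i,(A-1)\alpha,z)$. Discard $u$,
$z$ and, if $i>1$, $y_{i-1}$.
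\end{enumerate}
It returns $(h_1+\dots+h_n+(A-1)y_n)/(n+A-1)$. Each level of the recursion
multiplies $\beta$ by $\frac{A-1}{n+A-1}$. We denote by $D\ge1$ the height of
the recursion started at $\beta=1$. Then
\begin{equation}\label{height}
D\le\lceil A\log(2AH)\rceil\ \text{ if } n=1,\qquad\qquad
D\le d\ \text{ if } n=n_d:=\lceil A(2AH)^{1/d}\rceil .
\end{equation}

\paragraph{VPI($m,n$)}
Voting Policy Iteration uses the constants
\[
\kappa=\begin{cases}A&\text{if }n=1,\\2A^D&\text{otherwise,}\end{cases}\qquad
L=\Big\lceil\frac Hm\log\frac{2V}\epsilon\Big\rceil,\qquad
\delta=\frac{\epsilon}{16A\kappa LH^2V}.
\]
It starts from $\pi_0=\G(\nu,v_{\mathcal U_{\mathcal A}})$ and returns $\pi_L$.
To go from $\pi_k$ to $\pi_{k+1}$, it sets $h_0=\pi_k$ and $v_0=v_{\pi_k}$, and
makes $m$ steps in the manner of \PSDP:
\[
h_i\leftarrow\Vote(\nu,v_{i-1}),\qquad v_i=T_{h_i}v_{i-1}\qquad(i=1,\dots,m).
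\]
Thus $v_i$ is the value of playing $h_i,\dots,h_1$ once each and then $\pi_k$
forever. Let $\sigma$ be the policy that estimates $v_0(s),\dots,v_m(s)$ and
plays from $h_i$ for the first $i$ with the largest estimate. This is the policy
switching of \citet{CGC04}. Then
\[
\pi_{k+1}\leftarrow\Comp_n(0,1,\sigma),
\]
and every base policy not used by $\pi_{k+1}$ is discarded.

\paragraph{EVPI}
Our last scheme assumes exact policy evaluation. It saves a factor $A$ in memory
by merging the loops of Vote and Compress. It uses the same $\lambda$, and its
own constants
\[
L=\Big\lceil H\log\frac{2V}\epsilon\Big\rceil,\quad
J=\Big\lceil4\log\frac{4V}\epsilon\Big\rceil,\quad
\ell=\Big\lceil2\log_2\frac{2JV}\epsilon\Big\rceil,\quad N=2A\ell .
\]
It starts from the same $\pi_0$. It stops at $\pi_k$, where $k$ is uniform on
$\{L+1,\dots,2L\}$ and independent of the answers of $\G$.

We describe one iteration. Let $w$ be the value of the current policy. The
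iteration maintains a sub-probability $c(\cdot|s)$ on the actions, a penalty
$\phi(s)\ge0$, and a function $f:\mathcal S\to[0,2V]$ that bounds the cost of
the choices made so far. All three are initially zero. For their current values,
we write
\[
\Psi_f(s,a)=g_w(s,a)+\gamma P_af(s),\qquad U=\{f<2V\},\qquad
\Gamma_p=\sum_{t\ge0}(\gamma\one_UP_p)^t\one_U ,
\]
where $\one_U$ acts by multiplication. We denote by $\overline c$ the policy
obtained from $c$ by giving the missing mass to the first minimizer of
$\Psi_f(s,\cdot)$. The instruction $\Charge(p,\Delta)$ stands for
$f\leftarrow\min(2V,f+\Gamma_p\Delta)$. For $j=0,\dots,J-1$, with
$\beta=(3/4)^j$ and $\eta=\frac\beta{2N}$, do the following.
\begin{enumerate}
\item Set $c_0\leftarrow c$ and $\phi\leftarrow\epsilon/J$, and do
$\Charge(\overline c,\epsilon/J)$.
\item Repeat $N$ times. Call $a$ \emph{good} at $s$ if
$\Psi_f(s,a)\le\min_{a'}\Psi_f(s,a')+\lambda$, and let
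$p=\overline{c+\eta\one_{\rm good}}$. Compute
\[
h\leftarrow\G\big(\rho,\tfrac12(w-f+V)\big),\qquad
\rho(ds)\propto\phi(s)\,(\nu\Gamma_p)(ds),
\]
with $\rho=\nu$ if this measure is zero. Let $b(s)=0$ if $h(s)$ is good at $s$
and $b(s)=1$ otherwise, and let $\phi'=\phi\,(1+b)/(1+\frac1{16A})$. Do
$\Charge(p,A\eta\lambda+\phi'-\phi)$. Then set $c\leftarrow c+\eta(1-b)h$ and
$\phi\leftarrow\phi'$.
\item Let $N_a(s)$ be the number of these $N$ base policies that choose $a$ at
$s$. Set $c\leftarrow c_0+\frac\beta4\chi$, where $\chi$ is the policy
$\chi(a|s)\propto(N_a(s)-\ell)_+$.
\end{enumerate}
The next policy is $c/(1-(3/4)^J)$, which is a voting policy on $JN$ base
policies.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c||c|c|c||c|}
\hline
Algorithm & Performance bound & \# Calls & Memory & Reference\\
\hline\hline
API & $C^{(2,1,0)}H^2\epsilon$ & $H\Lambda$ & $1$ & \citet{LGM10}\\
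NSPI($m$) & $C^{(2,m,0)}\frac{H}{1-\gamma^m}\epsilon$ & $H\Lambda$ & $m$ &
 \citet{Scherrer14}\\
CPI & $\C H^2\epsilon$ & $\epsilon^{-2}$ & $\epsilon^{-2}$ & \citet{KL02}\\
\PSDP & $\C H^2\Lambda\epsilon$ & $H\Lambda$ & $H\Lambda$ & \citet{Scherrer14}\\
\hline
VPI($1,1$) & $(\C+A^2H^2)\epsilon$ & $A^2H\Lambda^3$ & $A^2\Lambda^2$ &
 Theorem~\ref{thm:vpi}\\
VPI($m,1$) & $(\C+\frac{A^2H}{1-\gamma^m})\epsilon$ & $A^2H\Lambda^3$ &
 $A\Lambda(m+A\Lambda)$ & Theorem~\ref{thm:vpi}\\
VPI($1,n_D$) & $(\C+A^{D+1}H^2)\epsilon$ & $A^{D+2}H^2\Lambda^2$ &
 $A^2(AH)^{1/D}\Lambda$ & Theorem~\ref{thm:vpi}\\
EVPI & $\C A^2H^2\epsilon$ & $AH\Lambda^3$ & $A\Lambda^2$ &
 Theorem~\ref{thm:evpi}\\
\hline
\end{tabular}
\caption{\label{tab}{\bf Guarantees, up to constant factors.} The first four
lines are taken from the comparison of \citet{Scherrer14}, where the constants
$C^{(2,m,0)}$ are defined. These involve all policies and can be infinite when
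$\C=1$. For CPI, only the dependence of the calls and memory on $\epsilon$ is
shown. For VPI($1,n_D$), $D$ is a fixed integer.}
\end{table}

\section{Analysis}\label{analysis}

Table~\ref{tab} compares the old and new guarantees. The new lines follow from
Equation~\eqref{height} and Theorems~\ref{thm:vpi} and~\ref{thm:evpi}, which are
proved in Appendix~\ref{app:upper}. Note that $N=O(A\Lambda)$ when $n=1$ or $D$
is fixed.

\begin{theorem}\label{thm:vpi}
For any answers that satisfy Equation~\eqref{greedy}, VPI($m,n$) returns a
stationary voting policy $\pi$ on at most $(nD+1)N$ base policies such that, for
every $\mu$,
\[
\mu(v_*-v_\pi)\le\frac{129\,\kappa A}{(1-\gamma)(1-\gamma^m)}\,\epsilon
+\C\,\epsilon .
\]
It makes at most $1+L(m+(D+1)n^D)N$ calls to $\G$. Its memory is at most
$(m+2D+2)N$ if $n=1$, and at most $(m+(D+2)(nD+1))N$ in general. Every function
that it submits to $\G$ is the value of a possibly non-stationary policy. One
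rollout of such a policy, or one draw from a submitted distribution, takes on
average $(2AHV/\epsilon)^{O(D)}$ simulated transitions.
\end{theorem}

For a fixed number of actions, VPI($1,1$) has a loss bound at least as good as
that of CPI, up to a constant. It also has the number of calls and the memory of
API, up to logarithmic factors. Compared with \PSDP, the dependence of the
memory on the horizon goes from linear to polylogarithmic. No function on
$\mathcal S$ is stored, since nested rollouts only need a stack of height
$O(D)$.

The factor $A^2$ in the loss can be removed whenever $A^2\le H$. Since
$\frac1{1-\gamma^m}\le1+\frac Hm$, VPI($A^2,1$) has loss $O((\C+H^2)\epsilon)$
and memory $O(A^3\Lambda+A^2\Lambda^2)$. At the other end,
VPI($\lceil H\rceil,1$) has loss $O((\C+A^2H)\epsilon)$, which is linear in the
horizon. It needs more memory during training, but its output still has
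$O(A^2\Lambda^2)$ base policies.

The parameter $n$ trades memory for simulation. With $n=1$, a sample costs
$\exp(O(A\Lambda^2))$ transitions, which is quasi-polynomial for fixed $A$. With
$n=n_D$ and $D$ fixed, the cost is polynomial and the memory grows like
$H^{1/D}$. In the latter case the \emph{output} can still be made
polylogarithmic.

\begin{corollary}\label{cor}
Fix $D$ and take $n=n_D$. The output of VPI($m,n$) can be replaced by a
stationary voting policy on $O(A^2\Lambda^2)$ base policies. This adds
$192\kappa A^2H\epsilon$ to the loss bound and $O(A^2\Lambda^2)$ to the memory
bound. The number of calls and the cost of a sample remain polynomial in $A$,
$H$ and $V/\epsilon$.
\end{corollary}

We now turn to the dependence of the memory on the number of actions.

\begin{theorem}\label{thm:evpi}
EVPI has memory at most $2JN=O(A\Lambda^2)$ and makes at most $1+2LJN$ calls to
$\G$. Its output $\pi$ satisfies
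$\E[\mu(v_*-v_\pi)]\le131\,\C A^2H^2\epsilon$.
\end{theorem}

To show that this memory is nearly optimal, we consider the schemes that cannot
use the names of the states to build the functions that they submit. We express
this with bisimulations \citep{GDG03}.

\begin{definition}\label{def:blind}
In a finite MDP, call an equivalence relation on $\mathcal S$ a
\emph{bisimulation} if equivalent states have the same reward, the same action
under each base policy returned so far and, for each action, the same
probability of moving into each class. A scheme is \emph{admissible} if it
outputs a voting policy on the base policies that it holds, and if every
function that it submits is constant on the classes of every bisimulation. Its
distributions and its computations are unrestricted.
\end{definition}

If a policy is constant on the classes, then so are its value and the law of the
rewards along its rollouts. Pointwise operations and the kernels $P_a$ also
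preserve this property. By induction, all the schemes of Table~\ref{tab} are
admissible, provided that their initial policies are answers of $\G$.

\begin{theorem}\label{thm:lower}
Let $q,M,K$ be positive integers such that $\epsilon\le2^{-2q^2}V$ and
\[
M\le\min\Big(\frac A2,\frac H{16q}\Big).
\]
There is a finite MDP with $A$ actions, $\mu=\nu$ and $\C=1$, with the following
property. For every admissible scheme with memory at most $M$ that makes at most
$K$ calls, there are answers satisfying Equation~\eqref{greedy} for which the
output $\pi$ has
\[
\mu(v_*-v_\pi)\ge\frac{(3/2)^q}{2K}\,\epsilon .
\]
If the indices $I_t$ of the output do not depend on the trajectory, the same
holds for $A=2$ without the condition $M\le A/2$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Call a scheme \emph{efficient} if its
number of calls, and its loss divided by $\epsilon$, are bounded by a polynomial
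in $A$, $H$, $\C$ and $\Lambda$. Take
$q=\lfloor(\frac12\log_2\frac V\epsilon)^{1/2}\rfloor\le\sqrt\Lambda$. For
$\C=1$, the factor $(3/2)^q$ exceeds any given polynomial of this kind once
$\log\frac V\epsilon$ is larger than a suitable constant times $\log^2(2AH)$. In
this range, the least memory $M_*$ of an efficient admissible scheme satisfies
\[
\min\Big(\frac A2,\frac H{16\sqrt\Lambda}\Big)\ \le\ M_*\ \le\
O\big(\min(A\Lambda^2,H\Lambda)\big),
\]
where the upper bound comes from EVPI and \PSDP. So
$M_*=\tilde\Theta(\min(A,H))$. The last sentence of Theorem~\ref{thm:lower}
shows why the earlier schemes cannot reach this bound. An efficient admissible
scheme that only mixes or schedules its base policies needs a memory nearly
linear in $H$, even with two actions.

\section{Discussion, Summary and Future Work}\label{discussion}

We have shown that a guarantee in terms of $\C$ does not require a memory
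proportional to the horizon. Up to logarithmic factors, the memory needed is the
smaller of the horizon and the number of actions. The saving comes from two
ideas. We spread the current policy over the nearly greedy actions before
learning, which makes large steps safe. We also let the base policies vote,
which filters out their rare large errors.

These results rest on assumptions that should be kept in mind. First,
Equation~\eqref{greedy} must hold on the reweighted distributions that we
submit, whereas API and \PSDP{} only use it on $\nu$, and CPI on $d_{\pi,\nu}$.
For a given classifier, the attainable $\epsilon$ may differ from one scheme to
another. Second, VPI runs many rollouts from the same state, and its simulation
cost is much higher than that of \PSDP. Third, the auxiliary functions of EVPI
are determined by its stored policies through $O(A\Lambda^2)$ nested
evaluations, and we have not analyzed a sampled version of it. Finally,
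Theorem~\ref{thm:lower} says nothing about schemes that make a number of calls
polynomial in $\frac1\epsilon$.

The main open question is whether a polylogarithmic memory \emph{during
training} can be combined with a polynomial simulation cost. It would also be
interesting to remove the factor $A^2$ from the loss of EVPI, and to test the
compression step in experiments.

\appendix

\section{Proofs for Table~\ref{tab}}\label{app:upper}

We shall use the standard identities
\begin{equation}\label{pdl}
v_\pi-v_{\pi'}=(I-\gamma P_{\pi'})^{-1}(T_\pi v_\pi-T_{\pi'}v_\pi)
=(I-\gamma P_{\pi})^{-1}(T_\pi v_{\pi'}-T_{\pi'}v_{\pi'}).
\end{equation}

\paragraph{\underline{Vote:}}
\begin{lemma}\label{lem:vote}
Let $v$ be the value of a possibly non-stationary policy, let
$h=\Vote(\rho,v)$, and let $B=\{s:g_v(s,h(s))>\lambda\}$. Then
$\rho(B)\le\delta$.
\end{lemma}

\begin{proof}
Let $b_j(s)$ be the probability that $j$ is flagged at $s$. By
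Equation~\eqref{estimate}, $b_j(s)\le\xi+\one\{g_v(s,h_j(s))>\lambda/2\}$.
Equation~\eqref{greedy} and Markov's inequality give
$\rho_jb_j\le\xi+2\epsilon/\lambda\le\frac1{8A}$. The flags at a given state are
independent, so $W_j\le W_{j-1}(1+b_j)$. Since $W_0=1$,
\[
\rho W_N\le\prod_{j=1}^N(1+\rho_jb_j)\le e^{\ell/4}\le2^{\ell/2}.
\]
If $s\in B$, at least $N/A=2\ell$ voters choose the action $h(s)$. Fix $2\ell$
of them. Each escapes the flag with probability at most $\xi\le\frac14$. By
Markov's inequality, at least $\ell$ of them are flagged with probability at
least $\frac12$. Hence $W_N\ge2^{\ell-1}$ on $B$, and
$\rho(B)\le2^{1-\ell/2}\le\delta$.
\end{proof}

\paragraph{\underline{Compress:}}
For two functions $x,x'$ and $t\ge0$, we write $x\preceq_tx'$ if
\[
x\le x'+3t\lambda+\varphi\quad\text{for some }\varphi\ge0\text{ with }
\nu\varphi\le4tV\delta .
\]
The indices $t$ add up along a chain of such relations.

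\begin{lemma}\label{lem:comp}
Let $p'=\Comp_n(c,\beta,p)$, and let $d\le D$ be the height of this recursion.
\begin{enumerate}
\item[(i)] $v_{c+\beta p}\preceq_{\kappa\beta H}v_{c+\beta p'}$.
\item[(ii)] $p'$ is a voting policy on at most $(nd+1)N$ base policies, and it
is computed with at most $(d+1)n^d$ runs of Vote.
\item[(iii)] Apart from its input, the procedure stores at most $(d+1)(nd+1)N$
base policies, and at most $(d+1)N$ if $n=1$.
\item[(iv)] If $c$ and $p$ have depth at most $k$, then all the policies formed
have depth at most $k+d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We prove the relation by induction on $d$, with a constant $\kappa_d$ in
place of $\kappa$.

Let $d=0$. Write $v=v_{c+\beta p}$ and $\pi'=c+\beta p'$, and let $B$ be the set
of Lemma~\ref{lem:vote} for $p'$. Then
$T_{c+\beta p}v-T_{\pi'}v\le\beta(Tv-T_{p'}v)\le\beta(\lambda+2V\one_B)$. The
first identity of Equation~\eqref{pdl} gives
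\[
v-v_{\pi'}\le\beta H\lambda+\varphi,\qquad
\varphi=2V\beta(I-\gamma P_{\pi'})^{-1}\one_B .
\]
Since $p'\le A\,\mathcal U_{\mathcal A}$, we have
$\gamma P_{\pi'}\le\bar\gamma P_{\bar\pi}$ in the notation of
Equation~\eqref{base}. So $\nu(I-\gamma P_{\pi'})^{-1}\le2H\rho$ and
$\nu\varphi\le4\beta HV\delta$. We can take $\kappa_0=1$.

Let $d\ge1$, and consider round $i$. By Equation~\eqref{estimate}, with
probability at least $1-\xi$ all the actions of $\Sigma$ have gap at most
$3\lambda/2$. Hence $Tv-T_uv\le3\lambda/2+2V\xi\le2\lambda$. The current policy
and $\tilde\pi$ share the part $b$, and the rest of each has weight $A\alpha$.
So $v-T_{\tilde\pi}v\le A\alpha(Tv-T_uv)$, and
\begin{equation}\label{spread}
v-v_{\tilde\pi}\le2A\alpha H\lambda .
\end{equation}
Now let $\hat\pi=b+\alpha h_i+(A-1)\alpha z$. Conditioning on $\Sigma$ in the
definitions of $u$ and $z$ gives
\[
\hat\pi(\cdot|s)-\tilde\pi(\cdot|s)=\alpha\,\E\big[\one\{h_i(s)\notin\Sigma\}\,
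(\mathcal U_{\{h_i(s)\}}-\mathcal U_\Sigma)\big].
\]
Let $B$ be the set of Lemma~\ref{lem:vote} for $h_i$. By
Equation~\eqref{estimate}, $\Pr[h_i(s)\notin\Sigma]\le\xi+\one_B(s)$. Therefore
$T_{\tilde\pi}v_{\hat\pi}-T_{\hat\pi}v_{\hat\pi}\le2V\alpha(\xi+\one_B)$. The
second identity of Equation~\eqref{pdl} gives
\[
v_{\tilde\pi}-v_{\hat\pi}\le2V\alpha H\xi+\varphi,\qquad
\varphi=2V\alpha(I-\gamma P_{\tilde\pi})^{-1}\one_B .
\]
The kernel here is that of $\tilde\pi$, which was fixed before $h_i$ was
learned. Thus $\nu\varphi=2V\alpha H\,d_{\tilde\pi,\nu}(B)\le2V\alpha H\delta$.
With Equation~\eqref{spread} and $2V\xi\le\lambda$, we get
$v\preceq_{A\alpha H}v_{\hat\pi}$.

By induction, replacing $z$ by $y_i$ in $\hat\pi$ adds
$\kappa_{d-1}(A-1)\alpha H$ to the index. The resulting policy
$b+\alpha h_i+(A-1)\alpha y_i$ is the current policy of round $i+1$, or
$c+\beta p'$ if $i=n$. The current policy of round $1$ is $c+\beta p$. Adding up
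the $n$ rounds, we can take
\[
\kappa_d=\frac n{n+A-1}\big(A+(A-1)\kappa_{d-1}\big)\ge1 .
\]
If $n=1$, then $\kappa_d=1+(1-\frac1A)\kappa_{d-1}\le A$. In general,
$\kappa_d+1\le A(\kappa_{d-1}+1)$, so $\kappa_d\le2A^d$.

(ii) The output is a mixture of plurality votes. Its size $S_d$ satisfies
$S_0=N$ and $S_d=nN+S_{d-1}$. The number $R_d$ of runs of Vote satisfies $R_0=1$
and $R_d=n(1+R_{d-1})$, so $R_d\le(d+1)n^d$.

(iii) In round $i$ the procedure holds $h_1,\dots,h_i$, the policy $y_{i-1}$,
and what the recursive call stores. The policies $u$ and $z$ are defined from
these and from the input. The memory $M_d$ thus satisfies $M_0=N$ and
$M_d\le S_d+M_{d-1}$, so $M_d\le(d+1)S_d$. If $n=1$, then $y_0$ is part of the
input, and $M_d\le N+M_{d-1}$.

(iv) The policies $h_j$, and $y_j$ for $j\ge1$, have depth $0$. So in every
round the current policy has depth at most $k$, and $u$ and $z$ have depth at
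most $k+1$. The claim follows by induction.
\end{proof}

\paragraph{\underline{VPI (Theorem~\ref{thm:vpi}):}}
Consider the step from $\pi_k$ to $\pi_{k+1}$, and let
$\bar v=\max_{0\le i\le m}v_i$. We have $T_{h_0}\bar v\ge T_{h_0}v_0=v_0$, and
$T_{h_i}\bar v\ge T_{h_i}v_{i-1}=v_i$ for $i\ge1$. With probability at least
$1-\xi$, the index $i$ chosen by $\sigma$ at $s$ has
$v_i(s)\ge\bar v(s)-4\epsilon$. Hence
$T_\sigma\bar v\ge\bar v-4\epsilon-2V\xi\ge\bar v-\lambda$, and so
$v_\sigma\ge\bar v-H\lambda\ge v_m-H\lambda$. By Lemma~\ref{lem:comp},
\[
v_m\le v_{\pi_{k+1}}+(3\kappa+1)H\lambda+\varphi,\qquad
\varphi\ge0,\quad\nu\varphi\le4\kappa HV\delta .
\]
By Lemma~\ref{lem:vote}, there are sets $B_i$ with $\nu(B_i)\le\delta$ and
$v_i\ge T_{\pi_*}v_{i-1}-\lambda-2V\one_{B_i}$. Equivalently,
$v_*-v_i\le\gamma P_{\pi_*}(v_*-v_{i-1})+\lambda+2V\one_{B_i}$. Altogether,
\[
v_*-v_{\pi_{k+1}}\le(\gamma P_{\pi_*})^m(v_*-v_{\pi_k})+(3\kappa+2)H\lambda
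+\varphi+2V\sum_{i=1}^m(\gamma P_{\pi_*})^{m-i}\one_{B_i}.
\]
We unroll this inequality $L$ times and apply $\mu$. The definition of $\C$
gives $\mu(\gamma P_{\pi_*})^t\le\C H\nu$ for all $t\ge0$. Therefore
\[
\mu(v_*-v_{\pi_L})\le2V\gamma^{mL}+\frac{(3\kappa+2)H\lambda}{1-\gamma^m}
+\C HL(4\kappa H+2m)V\delta .
\]
The first term is at most $\epsilon$. Since $\kappa\ge2$, the second is at most
$128\kappa AH\epsilon/(1-\gamma^m)$. Since $m\le2H$, the third is at most
$8\C\kappa LH^2V\delta\le\C\epsilon/2$. This proves the bound on the loss.

The bounds on the output, the calls and the memory follow from
Lemma~\ref{lem:comp}(ii)--(iii), because the input $\sigma$ consists of $\pi_k$
and $m$ votes.

It remains to bound the simulation cost. The estimates made for one decision
involve at most $Z=(2AHV/\epsilon)^{O(1)}$ rollout steps. If $t_k$ is the number
of transitions needed for one action at depth $k$, then $t_0=0$ and
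$t_{k+1}\le Z(1+t_k)$, so $1+t_k\le(1+Z)^k$. The policy $\sigma$ has depth $1$.
By Lemma~\ref{lem:comp}(iv), all the policies formed have depth at most $D+1$. A
draw from any of the occupancy measures takes on average at most $2H$ steps of
such a policy. A draw from $\rho_j$ in Vote takes on average at most
$2^\ell\le8/\delta^2$ trials, and each trial uses one draw from $\rho$ and at
most $N$ flags. Since $1/\delta$ and $N$ are $(2AHV/\epsilon)^{O(D)}$, the claim
follows.\qed

\paragraph{\underline{Corollary~\ref{cor}:}}
Run $\Comp_1(0,1,\pi_L)$ with one change in step 5. Before the recursive call,
replace $z$ by the voting policy $\Comp_n(b+\alpha h_1,(A-1)\alpha,z)$, and
discard $p$, which is no longer used. Every level of $\Comp_1$ then receives an
input of depth $0$, so no policy has depth more than $D+1$. There are
$O(A\Lambda)$ levels, and each contributes one vote to the output. Apart from
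these votes, we hold at most one output of $\Comp_n$ and the memory of one run
of $\Comp_n$. This gives the claims on size, memory, calls and simulation.

Level $j$ has weight $\beta_j=(1-\frac1A)^j$. By the proof of
Lemma~\ref{lem:comp}(i), it adds at most $(1+\kappa)\beta_jH$ to the index. The
output $\pi$ therefore satisfies $v_{\pi_L}\preceq_{2A\kappa H}v_\pi$. Since
$\mu\le\C H\nu$, the loss grows by at most
\[
6A\kappa H\lambda+8\C A\kappa H^2V\delta\le192\kappa A^2H\epsilon+\C\epsilon/2 .
\]
The proof of Theorem~\ref{thm:vpi} used only half of the term $\C\epsilon$, so
the last term is absorbed.\qed

\paragraph{\underline{EVPI (Theorem~\ref{thm:evpi}):}}
Consider one iteration, and write
$\langle p,\Psi_f\rangle(s)=\sum_ap(a|s)\Psi_f(s,a)$. At the start of phase $j$,
the mass missing from $c$ is $\beta$. During the phase it is at least
$\beta-N\eta=\beta/2\ge A\eta$, so $p$ is well defined. Moreover
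$\sum_a(N_a-\ell)_+\ge N-A\ell=N/2$, so $\chi$ is well defined. We shall show
that the following property, which holds initially, is preserved:
\begin{equation}\label{inv}
0\le f\le2V,\qquad\text{and}\qquad
\phi+\langle\overline c,\Psi_f\rangle\le f\ \text{ on }U .
\end{equation}
Note that $\overline c$ minimizes $\langle p,\Psi_f\rangle$ among the policies
$p\ge c$.

\begin{lemma}\label{lem:charge}
Let $0\le f\le2V$, let $\phi'\ge0$, let $p\ge c'$ be a policy, and let $\Delta$
be bounded. Assume that $\phi'+\langle p,\Psi_f\rangle\le f+\Delta$ on $U$. Then
$f'=\min(2V,f+\Gamma_p\Delta)$ satisfies Equation~\eqref{inv} with $c'$ and
$\phi'$, and $\nu f'\le\nu f+\nu\Gamma_p\Delta$.
\end{lemma}

\begin{proof}
Let $\tilde f=f+\Gamma_p\Delta$. Outside $U$, we have $\tilde f=2V$. On $U$, we
have $\Gamma_p\Delta=\Delta+\gamma P_p\Gamma_p\Delta$, and so
$\phi'+\langle p,\Psi_{\tilde f}\rangle\le\tilde f$. In particular
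$\tilde f\ge\gamma P_p\tilde f$ on $U$. Thus
$\inf\tilde f\ge\min(2V,\gamma\inf\tilde f)$, which forces $\tilde f\ge0$. A
state where $f'<2V$ belongs to $U$ and has $f'=\tilde f$. We conclude with
$\Psi_{f'}\le\Psi_{\tilde f}$ and $p\ge c'$.
\end{proof}

\emph{Step 1.} The lemma applies directly. The measure $\nu\Gamma_p$ always has
mass at most $H$, so $\nu f$ grows by at most $H\epsilon/J$.

\emph{Step 2.} The policy $p$ is obtained from $\overline c$ by moving a mass of
at most $A\eta$ from a minimizer to good actions. Hence
$\langle p,\Psi_f\rangle\le\langle\overline c,\Psi_f\rangle+A\eta\lambda$.
Whatever $h$ is, we have $p\ge c+\eta(1-b)h$, so the lemma applies. The
submitted function $v=\frac12(w-f+V)$ has $\|v\|_\infty\le V$. Because the
reward does not depend on the action, its gaps are
$g_v=\frac12(\Psi_f-\min_a\Psi_f)$. Equation~\eqref{greedy} then gives
$\rho b\le2\epsilon/\lambda=\frac1{16A}$. By the choice of $\rho$,
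\[
\nu\Gamma_p(\phi'-\phi)=(\nu\Gamma_p\phi)
\Big(\frac{1+\rho b}{1+\frac1{16A}}-1\Big)\le0 .
\]
So $\nu f$ grows by at most $HA\eta\lambda$ per call, and by at most
$HA\beta\lambda/2$ over the $N$ calls.

\emph{Step 3.} Let $s\in U$. Let $t$ be the number of answers of this phase that
were not good at $s$ when they were returned. We have
$(1+\frac1{16A})^N\le e^{\ell/8}\le2^{\ell/2}$, so Equation~\eqref{inv} gives
\[
\frac\epsilon J\,2^{t-\ell/2}\le\phi(s)<2V .
\]
By the choice of $\ell$, this implies $t\le\ell$. Therefore
\[
c(a|s)\ge c_0(a|s)+\eta(N_a(s)-\ell)_+\ge c_0(a|s)+\tfrac\beta4\chi(a|s),
\]
where we used $\eta N/2=\beta/4$. Step 3 can thus only decrease $c$ on $U$,
which preserves Equation~\eqref{inv}.

Let $\pi'$ be the policy produced by the iteration. Both $\pi'$ and
$\overline c$ exceed $c$ by a mass $(3/4)^J\le\frac\epsilon{4V}$, and
$0\le\Psi_f\le4V$. Hence $\langle\pi',\Psi_f\rangle\le f+\epsilon$ on $U$. We
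apply Lemma~\ref{lem:charge} once more, with $p=c'=\pi'$, $\phi'=0$ and
$\Delta=\epsilon$. Since $\sum_j(3/4)^j\le4$, we obtain a function $f\ge0$ such
that
\[
\nu f\le H(2\epsilon+2A\lambda)\le65A^2H\epsilon,\qquad
Tw-T_{\pi'}w+\gamma P_{\pi'}f\le f\ \text{ on }\{f<2V\}.
\]
Let $x=Tw-f-v_{\pi'}$. Where $f=2V$, we have $x\le0$. Elsewhere,
$Tw-f\le T_{\pi'}(w-f)\le T_{\pi'}(Tw-f)$, because $w\le Tw$ for the value of a
stationary policy. So $x\le\gamma P_{\pi'}x$ there. It follows that
$\sup x\le\max(0,\gamma\sup x)$, and therefore $v_{\pi'}\ge Tw-f$.

Write $f_k$ for this function at the iteration that produces $\pi_k$. We have
shown that $v_*-v_{\pi_k}\le\gamma P_{\pi_*}(v_*-v_{\pi_{k-1}})+f_k$. Unrolling
and averaging gives
\[
\frac1L\sum_{k=L+1}^{2L}\mu(v_*-v_{\pi_k})
\le2V\gamma^L+\frac1L\sum_{j=1}^{2L}\mu(I-\gamma P_{\pi_*})^{-1}f_j
\le\epsilon+130\,\C A^2H^2\epsilon .
\]
Each iteration makes $JN$ calls. It holds their answers and the at most $JN$
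base policies of the current policy.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Each base policy gradually writes its own secret word into the state, and takes
larger risks as more of the word appears. The distribution submitted to $\G$ is
chosen before the word, so it cannot detect this. A scheme with a small memory
must use some base policy many times, and this completes the word too often.

\paragraph{\underline{The MDP:}}
Write $[k]=\{1,\dots,k\}$. For $j\in[q]$, let
\[
Z_j=2^{q+2-j},\qquad\omega_j=\frac\epsilon{2V}Z_1\cdots Z_j .
\]
The $\omega_j$ increase with $j$, and $\omega_q\le\frac12$ because
$Z_1\cdots Z_q=2^{q(q+3)/2}\le2^{2q^2}$. There is an absorbing state $\dagger$
with reward $0$. The other states have reward $R_{\max}$ and have the form
$(k,x,j,z)$. Here $k\in[K]$ never changes, and we call $X_k$ the set of states
with index $k$. The vector $x$ has $q$ registers $x_i\in[Z_i]\cup\{\bot\}$. The
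pair $(j,z)$ is an \emph{offer}. It is drawn afresh at each step, with $j$
uniform on $[q]$ and then $z$ uniform on $[Z_j]$.

There are two kinds of action. \emph{Wait} leaves $x$ unchanged. \emph{Write}
leads to $\dagger$ with probability $\omega_j$. Otherwise it sets $x_j=z$ if
$x_j=\bot$, and leaves $x$ unchanged if $x_j\ne\bot$. Each kind comes in $M$
numbered copies, and any other action is a further copy of Wait. Under
$\mu=\nu$, the index $k$ is uniform, all the registers are empty and the offer
is fresh. Always waiting is optimal and has value $V$ outside $\dagger$. It
leaves $\mu$ invariant, so $\C=1$.

\paragraph{\underline{The answers:}}
Each answer uses a single copy number in all states. We choose this number to
differ from those of the at most $M-1$ other base policies held at that time.

Consider the $k$-th call, with input $(\rho,v)$. We maintain the property that
each earlier answer plays one constant action on
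$X_{\ge k}=\bigcup_{k'\ge k}X_{k'}$. Grouping the states of $X_{\ge k}$ by the
value of $j$, and leaving every other state alone in its class, is then a
bisimulation. So on $X_{\ge k}$ the function $v$ depends only on $j$. If
$\bar v$ is its mean over $j$, then on $X_{\ge k}$,
\[
Q_v(s,\text{Wait})-Q_v(s,\text{Write})=\gamma\omega_j(\bar v-v(\dagger)).
\]
Outside $X_{\ge k}$, the answer is exactly greedy. If $\bar v<v(\dagger)$, it
writes everywhere on $X_{\ge k}$, which is also exactly greedy. Otherwise it
waits on $X_{k'}$ for $k'>k$, and on $X_k$ it follows a word
$y\in\prod_i[Z_i]$:
\[
\text{it writes at }(k,x,j,z)\quad\Longleftrightarrow\quad
(x_1,\dots,x_{j-1},z)=(y_1,\dots,y_j).
\]
For a uniformly random $y$, it writes at a given state with probability at most
$1/(Z_1\cdots Z_j)$, and the gap is then at most
$2V\omega_j=\epsilon Z_1\cdots Z_j$. The expected gap is thus at most $\epsilon$
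at every state. Hence some word $y$ satisfies Equation~\eqref{greedy}, and we
choose it.

\paragraph{\underline{The loss:}}
The base policies of the output choose pairwise distinct actions in every state.
By Definition~\ref{def:voting}, the sequence $(I_t)$ then depends only on the
seed. This is the only use of the copies, which proves the last sentence of the
theorem once the rest is established. We condition on the seed.

In the first $t_0=4q^2M$ steps, some base policy $h$ is used at least $4q^2$
times. Say that it answered the $k$-th call. The process starts in $X_k$ with
probability $1/K$. Call \emph{failure} the event of reaching $\dagger$ within
the first $t_0$ transitions. We claim that, given a start in $X_k$, failure has
probability at least $\omega_1/2=2^q\epsilon/(2V)$.

If $h$ always writes on $X_k$, its first use alone gives a failure probability
of at least $\omega_q/q\ge4^{q-1}\omega_1/q\ge\omega_1$. Otherwise let $y$ be
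its word. Say that the process is at \emph{stage} $j$ if $x_i=y_i$ for $i<j$ and
$x_i=\bot$ for $i\ge j$. We prove the following by downward induction on
$j\in[q]$; the case $j=1$ is the claim.
\begin{quote}
From stage $j$, with a fresh offer and at least $4q(q+1-j)$ uses of $h$ left
before time $t_0$, failure has probability at least $\omega_j/2$.
\end{quote}
Follow the process through the next $4q$ uses of $h$. Stop at the first step at
which one of the following happens.
\begin{itemize}
\item[(a)] Another base policy writes on an offer for a register $j'\ge j$, or a
Write on an offer for a register $j'<j$ leads to $\dagger$.
\item[(b)] The policy $h$ is used on the offer $(j,y_j)$, and therefore writes.
\end{itemize}
Let $p_a$ and $p_b$ be the probabilities of stopping in these two ways, and let
$p_c=1-p_a-p_b$. Until we stop, the process stays at stage $j$. Indeed, the
registers below $j$ are full, and $h$ does not write on a register above $j$
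while $x_j=\bot$. At each of the $4q$ uses of $h$, we have not yet stopped with
probability at least $p_c$, and the fresh offer is then $(j,y_j)$ with
probability $1/(qZ_j)$. Hence $p_b\ge4p_c/Z_j$.

Given (a), failure has probability at least $\omega_j$. Given (b), it has
probability at least $\omega_jZ_j/4$. For $j=q$, this holds because $Z_q=4$. For
$j<q$, the process either fails at once or enters stage $j+1$, where the
induction hypothesis gives $\omega_{j+1}/2=\omega_jZ_j/4$. Since $Z_j\ge4$, we
have $p_bZ_j/4\ge\max(p_b,p_c)\ge(p_b+p_c)/2$. The probability of failure is
therefore at least
\[
\omega_j\Big(p_a+\frac{p_b+p_c}2\Big)\ge\frac{\omega_j}2 ,
\]
which completes the induction.

No trajectory earns more than $V$, and a failure loses at least
$\gamma^{t_0}V$. Moreover $\gamma^{4qM}\ge1-4qM/H\ge\frac34$. We conclude that
\[
\mu(v_*-v_\pi)\ge\frac1K\cdot\frac{2^q\epsilon}{2V}\cdot\gamma^{4q^2M}V
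\ge\frac{(3/2)^q}{2K}\,\epsilon .\qquad\qed
\]

\begin{thebibliography}{99}

\bibitem[Alfano et al.(2023)]{AYR23}
C.~Alfano, R.~Yuan and P.~Rebeschini.
A novel framework for policy mirror descent with general parameterization and
linear convergence. In \emph{NeurIPS}, 2023. arXiv:2301.13139.

\bibitem[Bagnell et al.(2003)]{BKNS03}
J.~A. Bagnell, S.~Kakade, A.~Ng and J.~Schneider.
Policy search by dynamic programming. In \emph{NIPS}, 2003.

\bibitem[Bertsekas and Tsitsiklis(1996)]{BT96}
D.~Bertsekas and J.~Tsitsiklis.
\emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem[Brukhim et al.(2022)]{BHS22}
N.~Brukhim, E.~Hazan and K.~Singh.
A boosting approach to reinforcement learning. In \emph{NeurIPS}, 2022.
arXiv:2108.09767.

\bibitem[Chang et al.(2004)]{CGC04}
H.~S. Chang, R.~Givan and E.~K.~P. Chong.
Parallel rollout for online solution of partially observable Markov decision
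processes. \emph{Discrete Event Dynamic Systems}, 14, 2004.

\bibitem[Daum\'e et al.(2009)]{DLM09}
H.~Daum\'e III, J.~Langford and D.~Marcu.
Search-based structured prediction. \emph{Machine Learning}, 75, 2009.

\bibitem[Davey et al.(2025)]{DSDA25}
A.~Davey, A.~Shilova, B.~Driss and R.~Akrour.
StaQ: a finite memory approach to discrete action policy mirror descent.
arXiv:2506.13862, 2025.

\bibitem[Freund and Schapire(1997)]{FS97}
Y.~Freund and R.~Schapire.
A decision-theoretic generalization of on-line learning and an application to
boosting. \emph{Journal of Computer and System Sciences}, 55, 1997.

\bibitem[Givan et al.(2003)]{GDG03}
R.~Givan, T.~Dean and M.~Greig.
Equivalence notions and model minimization in Markov decision processes.
\emph{Artificial Intelligence}, 147, 2003.

\bibitem[Kakade and Langford(2002)]{KL02}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

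\bibitem[Lagoudakis and Parr(2003)]{LP03}
M.~Lagoudakis and R.~Parr.
Reinforcement learning as classification: leveraging modern classifiers.
In \emph{ICML}, 2003.

\bibitem[Lazaric et al.(2010)]{LGM10}
A.~Lazaric, M.~Ghavamzadeh and R.~Munos.
Analysis of a classification-based policy iteration algorithm.
In \emph{ICML}, 2010.

\bibitem[Ross and Bagnell(2010)]{RB10}
S.~Ross and J.~A. Bagnell.
Efficient reductions for imitation learning. In \emph{AISTATS}, 2010.

\bibitem[Scherrer(2014)]{Scherrer14}
B.~Scherrer.
Approximate policy iteration schemes: a comparison. In \emph{ICML}, 2014.
arXiv:1405.2878.

\bibitem[Scherrer and Lesner(2012)]{SL12}
B.~Scherrer and B.~Lesner.
On the use of non-stationary policies for stationary infinite-horizon Markov
decision processes. In \emph{NIPS}, 2012.

\bibitem[Sherman et al.(2025)]{SKM25}
U.~Sherman, T.~Koren and Y.~Mansour.
Convergence and sample complexity of first-order methods for agnostic
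reinforcement learning. arXiv:2507.04406, 2025.

\end{thebibliography}

\end{document}
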